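# A Bernstein inequality with the exact Gaussian term for vector functions on finite reversible Markov chains

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider partial sums of a bounded, mean-zero, Hilbert-space-valued function on a finite irreducible reversible Markov chain, and compare them with the Gaussian vector given by the central limit theorem. For every radius $r$ beyond the median of the Gaussian norm, the probability that the norm of the sum exceeds $r+y$ is at most the Gaussian tail at $r$ plus $C\|\mu^{(0)}/\mu\|e^{-cgy/L}$. Here $g$ is the spectral gap, $L$ bounds the function, and $\|\mu^{(0)}/\mu\|$ is the $L^2$ norm of the initial density. The constants are absolute, although we do not compute them. The coefficient one of the Gaussian tail and the order of the exponent are optimal.

## 1 Result

Consider an irreducible Markov chain $s_0,s_1,\dots$ on a finite set, with transition matrix $P$ and stationary distribution $\mu$. We assume reversibility, $\mu_sP_{st}=\mu_tP_{ts}$. The spectral gap is $g=1-\lambda_2\in(0,2]$, where $\lambda_2$ is the second largest eigenvalue of $P$. Nothing is assumed about the smallest eigenvalue. The law $\mu^{(0)}$ of $s_0$ enters through
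$$M=\|\mu^{(0)}/\mu\|=\Big(\sum_s(\mu^{(0)}_s)^2/\mu_s\Big)^{1/2}\ge1 .$$

Let $f$ take values in an $m$-dimensional real Hilbert space $H$, and put $S_N=\sum_{t=1}^Nf(s_t)$. If $f$ has mean zero, its asymptotic covariance $\Sigma$ is defined by
$$\langle\theta,\Sigma\theta\rangle=\big(f_\theta,(I+P)(I-P)^{-1}f_\theta\big),\qquad f_\theta=\langle\theta,f\rangle,$$
where $(\cdot,\cdot)$ is the scalar product of $L^2(\mu)$. Let $G_N$ be a centered Gaussian vector with covariance $N\Sigma$.

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose that $P$ is irreducible and reversible, $\sum_s\mu_sf(s)=0$, and $|f(s)|\le L$ for all $s$. Then for all $N\ge1$, all $y\ge0$, and all $r$ with $\Pr\{|G_N|>r\}\le1/2$,*
$$\Pr\{|S_N|>r+y\}\le\Pr\{|G_N|>r\}+C_0M\exp\Big(-\frac{c_0\,g\,y}{L}\Big).$$

Following Kargin (2007), call $\sigma^2=\sup_{|\theta|=1}(f_\theta,f_\theta)$ the principal variance. Put $\bar\sigma^2=\sigma^2(2-g)/g$, so that $\Sigma\le\bar\sigma^2I$.

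**Corollary 2.** *Let the assumptions of Theorem 1 on $P$ and $f$ hold.*

*(a) Let $\bar\sigma,\varepsilon>0$ and $\vartheta=\varepsilon L/(c_0g\bar\sigma^2)$. If $\vartheta<1$ and $(1-\vartheta)^2\varepsilon^2N\ge m\bar\sigma^2$, then*
$$\Pr\{|S_N|>\varepsilon N\}\le\Pr\Big\{\chi^2_m>(1-\vartheta)^2\frac{\varepsilon^2N}{\bar\sigma^2}\Big\}+C_0M\exp\Big(-\frac{\varepsilon^2N}{\bar\sigma^2}\Big).$$

*(b) There is an absolute constant $C$ such that, for every $x\ge1$, with probability at least $1-2e^{-x}$,*
$$|S_N|\le\sqrt{N\big(\operatorname{tr}\Sigma+2\|\Sigma\|_{HS}\sqrt x+2\|\Sigma\|x\big)}+\frac{CL}{g}(x+\log M).$$

For (a), take $r=(1-\vartheta)\varepsilon N$ and $y=\vartheta\varepsilon N$, and recall that the median of $\chi_m^2$ is below $m$. For (b), use the bound of Laurent and Massart (2000): $|G_N|$ exceeds the square root with probability at most $e^{-x}$.

**Remarks:**

1. The remainder in Theorem 1 does not involve $N$, $m$, $\Sigma$ or the number of states. The covariance may be degenerate.

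2. The coefficient one cannot be lowered. To see this, take $r$ proportional to $\sqrt N$ and $y=N^{1/4}$, and apply the central limit theorem.

3. Fix the chain and $f$, and let $x=\varepsilon^2N/(2\bar\sigma^2)\to\infty$ with $\varepsilon=o(N^{-1/3})$. For every initial distribution, the bound in Corollary 2(a) is then
$$(1+o(1))\,x^{m/2-1}e^{-x}/\Gamma(m/2).$$

**Example 3** *Resampling a Coordinate of the Hypercube*

At each step, choose a coordinate of $s\in\{-1,1\}^m$ uniformly and replace it by a random sign. Take $f(s)=s/\sqrt m$. Then $L=1$, $g=1/m$ and $\Sigma=(2-1/m)I$. For a uniform start and $t\ge m$,
$$\Pr\big\{|S_N|>\sqrt{(2-1/m)Nt}+y\big\}\le\Pr\{\chi^2_m>t\}+C_0e^{-c_0y/m}.$$
At a fixed confidence level, the correction $y$ is negligible compared with the Gaussian radius once $N$ is large compared with the relaxation time $m$.

**Example 4** *A Chain with Two States*

Let $\mu=(1/64,63/64)$ and $P_{st}=(1-g)\delta_{st}+g\mu_t$, where $g\le1/2$. Take $f(s)=L(\delta_{s1}-1/64)$ and start from $\mu$. Put $r=NL/2$ and $y=NL/4$. Since $\Sigma\le L^2/(32g)$, we have $\Pr\{|G_N|>r\}\le e^{-4gN}$. The chain spends the times $1,\dots,N$ in state 1 with probability at least $e^{-2gN}/64$. Hence, for $gN\ge3$,
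$$\Pr\{|S_N|>r+y\}-\Pr\{|G_N|>r\}\ge\tfrac1{128}e^{-8gy/L}.$$
Thus the exponent in Theorem 1 has the right order.

In Markov chain Monte Carlo, the radius of a confidence ball is usually taken from the Gaussian limit. Theorem 1 quantifies this practice in finite samples. If the Gaussian radius for $S_N/N$, at a confidence level of at least $1/2$, is enlarged by $L\log(C_0M/\delta)/(c_0gN)$, then at most $\delta$ of the nominal coverage is lost.

We next describe earlier work. Vector versions of Bernstein's inequality for independent summands go back to Prokhorov (1968) and Yurinskii (1970). For scalar functions on Markov chains, spectral bounds were found by Gillman (1993) and Lezaud (1998). They were refined by León and Perron (2004), Paulin (2015), Jiang, Sun and Fan (2018), and Huang and Li (2024). Paulin's bound for reversible chains uses the asymptotic variance.

Our starting point is Theorem 1 in the preprint version of Kargin (2007). For $L=1$, small $\varepsilon$ and large $N$, it gives a bound of the form
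$$C(m)\,M\,(\kappa\varepsilon^2N)^{(m+1)/2}e^{-\kappa\varepsilon^2N},\qquad \kappa<\frac g{2\sigma^2(2+g)}.$$
Corollary 2(a) lowers the power from $(m+1)/2$ to $m/2-1$, raises the rate as $\varepsilon\to0$ to $g/(2\sigma^2(2-g))$, and moves $M$ into the remainder.

Naor, Rao and Regev (2020) removed the dimension from Kargin's inequality. For stationary chains, not necessarily reversible, they obtained $C\exp(-cg_*\varepsilon^2N/L^2)$, where $g_*$ is the absolute spectral gap. For reversible chains this follows from Corollary 2(b), because $\operatorname{tr}\Sigma\le2L^2/g$. Under uniform geometric ergodicity, Kachaiev, Villa and Rosasco (2026) give Hilbert space inequalities, and Peng, Xin and Zhang (2025) give matrix inequalities with the asymptotic variance. These results bound the tail by an exponential function. Theorem 1 bounds it by the actual tail of the limiting Gaussian norm, which depends on the whole spectrum of $\Sigma$. Since $c_0$ and $C_0$ are not explicit, we make no numerical comparison with earlier bounds.

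The form of Theorem 1 comes from Zaitsev (1987). For independent summands, he bounded the probability of any Borel set by the Gaussian measure of a neighborhood plus an exponential term, with constants polynomial in $m$. Also for independent summands, Osipov (1978) found the asymptotics of large deviations in Hilbert space, and Naumov, Samsonov, Spokoiny and Ulyanov (2026) proved dimension-free Berry–Esseen bounds for balls under a rank condition. We know of no earlier dimension-free inequality of Zaitsev's form for the norm of a Markov sum.

## 2 Proof

### 2.1 Outline

As in the spectral method of Nagaev (1957), we express the Laplace transform of the sum through an eigenvalue of a perturbed transition matrix. Kargin, following Prokhorov, integrates this transform over a ball. We instead expand it into a full Edgeworth series, which converges on test functions whose Fourier transform is supported near zero.

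On a radial function, each term of the series is controlled by a polynomial in a complex Gaussian vector. We bound these polynomials independently of the dimension. For a suitable cutoff function, the corrections then add up to less than the Gaussian mass of a thin shell, apart from an exponentially small error. Enlarging the radius absorbs this mass.

Put $\tau=L/g$. The letters $c,C$ denote positive absolute constants that may change from line to line. Until the last paragraph of the proof, the chain is stationary. If $\Sigma=0$, then (3) below shows that $f(s_{t-1})+f(s_t)=0$ almost surely. In that case $|S_N|\le L\le2\tau$ and the theorem is trivial, so we assume $\Sigma\ne0$.

We use the following known facts. Here $\gamma$ is a standard real Gaussian vector, $\|\cdot\|_q$ is the $L^q$ norm, and $G$ is a centered Gaussian vector whose covariance has trace $T$ and norm $a>0$.

**(G1)** If $W$ is a Hilbert-space-valued polynomial of degree at most $j$ and $q\ge2$, then $\|W(\gamma)\|_q\le(q-1)^{j/2}\|W(\gamma)\|_2$. This is hypercontractivity (Nelson (1973)) combined with Minkowski's inequality.

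**(G2)** Gaussian isoperimetry (Borell (1975)) gives $\|G\|_q\le\sqrt T+C\sqrt{qa}$ and $\Pr\{|G|>\sqrt T+\sqrt{2ax}\}\le e^{-x}$. If $\Pr\{|G|>r\}\le1/2$, it also gives
$$\Pr\{|G|>r+y\}\le e^{-y/(2\sqrt a)}\Pr\{|G|>r\}.$$

**(G3)** If $\Pr\{|G|\le r\}\ge1/4$, then $T\le16e\,r^2$, and for $B\ge1$, $w>0$,
$$\Pr\{r<|G|\le r+Bw\}\le4B\Pr\{r<|G|\le r+w\}.$$
The first claim follows from $\mathbb Ee^{-|G|^2/(2r^2)}\le(1+T/r^2)^{-1/2}$. The second follows from the log-concavity of $r\mapsto\Pr\{|G|\le r\}$ (Prékopa (1973)).

**(G4)** Let $\mathcal T$ be a symmetric real or complex tensor of order three. For a real unit vector $\iota$, let $\mathcal T_\iota=\mathcal T(\iota,\cdot,\cdot)$. Then for $q\ge2$,
$$\|\mathcal T(\gamma,\gamma,\gamma)\|_q\le C\Big[\sqrt q\big(\|\mathcal T\|_{HS}+\sup_\iota|\operatorname{tr}\mathcal T_\iota|\big)+q\sup_\iota\|\mathcal T_\iota\|_{HS}+q^{3/2}\sup_\iota\|\mathcal T_\iota\|\Big].$$
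This is the cubic case of Theorem 1.3 in Adamczak and Wolff (2015), which builds on Latała (2006).

### 2.2 Polynomials of a Gaussian vector

We extend $\langle\cdot,\cdot\rangle$ and $(\cdot,\cdot)$ bilinearly to complex vectors. Norms remain Hermitian. Let $\xi=\Gamma\gamma$, where $\Gamma$ is a complex linear map into the complexification of $H$. Fix an even integer $k\ge2$ and an integer $d\ge1$, and put $q=kd$.

Let $U(\theta)$ be a homogeneous polynomial of degree $j\le d$ with values in a Hilbert space. Define $[\![U]\!]$ as the least constant such that
$$\big\|\,|U(\xi)|\,|W(\gamma)|\,\big\|_k\le[\![U]\!]\,\|W(\gamma)\|_k$$
for every Hilbert-space-valued polynomial $W$ of degree at most $d-j$. This is a seminorm. Applying a fixed operator to $U$ multiplies it by at most the operator norm.

Let $\nu(s,t)=\mu_sP_{st}$ be the law of one transition, and set
$$F(s,t)=\tfrac12\big(f(s)+f(t)\big),\qquad h=\langle\theta,F\rangle .$$

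**Lemma 5.** *The following hold whenever the total degree is at most $d$.*

1. $\|U(\xi)\|_k\le[\![U]\!]\le e\|U(\xi)\|_{2q}$.
2. *For any bilinear product satisfying $|UU'|\le|U||U'|$, we have $[\![UU']\!]\le[\![U]\!][\![U']\!]$.*
3. *If $U$ takes values in $L^2(\nu)$, then $[\![hU]\!]\le e\max_s\|\langle\xi,f(s)\rangle\|_{2q}\,[\![U]\!]$.*

The point of part 3 is that the maximum over states stays outside the expectation.

**Proof:** Let $B\ge0$ be a random variable and $W$ a polynomial of degree at most $q/2$. Hölder's inequality and (G1) give
$$\mathbb E\,B|W|^2\le\|B\|_{d+1}(1+2/d)^{q/2}\,\mathbb E|W|^2\le e^k\|B\|_{d+1}\,\mathbb E|W|^2.\tag1$$
For the upper bound in part 1, apply (1) to $B=|U(\xi)|^k$ and $W^{\otimes k/2}$, noting that $k(d+1)\le2q$. For the lower bound, take $W=1$. For part 2, test $U$ against $U'(\xi)\otimes W$.

For part 3, put $\widetilde W=U(\xi)\otimes W$. Writing $x_i$ for pairs of states, we have
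$$\|h\widetilde W\|_k^k=\int\mathbb E\Big[\prod_{i=1}^{k/2}|\langle\xi,F(x_i)\rangle|^2\,\Big|\bigotimes_{i=1}^{k/2}\widetilde W(x_i)\Big|^2\Big]\,d\nu^{\otimes k/2}.$$
Apply (1) inside the integral. By Hölder's inequality, the first product has $L^{d+1}$ norm at most $\max_s\|\langle\xi,f(s)\rangle\|_{2q}^k$. The remaining integral equals $\|\widetilde W\|_k^k$. $\square$

For a formal power series $U$, let $U_j$ denote its homogeneous part of degree $j$, and put $[\![U]\!]_\rho=\sum_{j\le d}\rho^j[\![U_j]\!]$. By part 2, this seminorm is submultiplicative.

### 2.3 Expansion for the perturbed transition matrix

Fix an integer $p\ge1$, and put $\ell=\lceil4p/g\rceil\le6p/g$ and $N'=N+\ell/2$. Let $J$ be binomial with parameters $(\ell,1/2)$ and independent of the chain. Define
$$Z=\sum_{t=1}^{N+J}F(s_{t-1},s_t),\qquad\text{so that}\quad|Z-S_N|\le(\ell+1)L\le12p\tau.\tag2$$
The extra $J$ steps suppress the eigenvalues near $-1$. The matrix $(P_\theta)_{st}=P_{st}e^{h(s,t)}$ is symmetric with respect to $(\cdot,\cdot)$, and
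$$\mathbb Ee^{\langle\theta,Z\rangle}=\Big(1,P_\theta^N\big(\tfrac{I+P_\theta}2\big)^\ell1\Big).$$

Let $\Pi$ be the projection onto mean-zero functions, and let $R=(I-P)^{-1}$ on its range. Then $\|R\|\le1/g$. Under $\mathbb E_\nu$, the symbols $u$ and $u'$ stand for $u(s)$ and $u(t)$. The Dirichlet form $\mathcal E(u)=\frac12\mathbb E_\nu|u-u'|^2$ is at least $g\operatorname{Var}_\mu u$.

From now on $u=\frac12R(I+P)f_\theta$. Diagonalizing $P$ gives
$$|\Sigma^{1/2}\theta|^2=\mathbb E_\nu|h|^2+2\mathcal E(u)\le\frac2g\sum_s\mu_s|f_\theta(s)|^2.\tag3$$

Put $V=P_\theta-P$, $\alpha=(1,V1)$ and $b=\Pi V1$. We seek an eigenvector $X=1+v$ of $P_\theta$, where $v$ has mean zero. The equation $P_\theta X=\lambda X$ becomes
$$\lambda-1=\alpha+(b,v),\qquad(I-P)v=b+\Pi Vv-(\lambda-1)v.\tag4$$
This determines $\lambda-1$ and $v$ recursively as formal series without constant terms. Below, subscripts on $\lambda$ refer to its homogeneous parts. We get $v_1=u$, $v_2=R(b_2+\Pi V_1u)$, and
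$$\lambda_1=0,\qquad\lambda_2=\tfrac12\langle\theta,\Sigma\theta\rangle,\qquad\lambda_3=\mathbb E_\nu\big[\tfrac16h^3+h^2u+huu'\big].\tag5$$

Define
$$\Lambda=N\log\lambda+\ell\log\frac{1+\lambda}2-\log\big(1+(v,v)\big),\qquad Y=\Big(\frac{I+P_\theta}2\Big)^\ell\Big(1-\frac X{(X,X)}\Big).$$
With $Z_0=\sum_{t=1}^NF(s_{t-1},s_t)$, we then have
$$\mathbb Ee^{\langle\theta,Z\rangle}=e^{\Lambda(\theta)}+\mathbb E\big[e^{\langle\theta,Z_0\rangle}Y(\theta;s_N)\big].\tag6$$

Write $\Lambda_2=\frac12\langle\theta,A\theta\rangle$, so that $\langle\theta,A\theta\rangle=N'\langle\theta,\Sigma\theta\rangle-2(u,u)$. For real $\theta$, (3) gives $2(u,u)\le\langle\theta,\Sigma\theta\rangle/g$. Since $1/g\le\ell/4$,
$$\max(N,N'/2)\,\Sigma\le A\le N'\Sigma.\tag7$$
In the rest of the proof, $G$ is centered Gaussian with covariance $A$, and $T=\operatorname{tr}A$, $a=\|A\|$.

**Lemma 6.** *Suppose $\|\Gamma\|^2\le z$ and $\|A^{1/2}\Gamma\|^2\le\beta$. Let $\rho=c/(\tau\sqrt{qz})$ with $c$ sufficiently small. Then*
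$$[\![\lambda-1]\!]_\rho\le\tfrac1{10},\qquad[\![v]\!]_\rho\le\tfrac1{10},\qquad[\![\Lambda]\!]_\rho\le C\rho^2(zT+q\beta),\qquad[\![Y]\!]_\rho\le2e^{-p}.$$
*Moreover, for an absolute $c_1>0$, these series converge absolutely and uniformly in the complex ball $|\theta|\le c_1/\tau$, and (6) holds there.*

**Proof:** Put
$$\epsilon=e\rho\max_s\|\langle\xi,f(s)\rangle\|_{2q},\qquad\eta=e\rho\|\Sigma^{1/2}\xi\|_{2q}.$$
Since $\epsilon\le C\rho L\sqrt{qz}$, we can choose $c$ so that $\epsilon\le g/100$. By (3) and Minkowski's inequality, $\eta^2\le2\epsilon^2/g\le g/5000$. By (7) and (G2), $N'\eta^2\le C\rho^2(zT+q\beta)$.

The operator $V_j$ embeds $L^2(\mu)$ isometrically in $L^2(\nu)$, multiplies by $h^j/j!$, and takes a conditional expectation. Lemma 5 therefore gives
$$[\![VU]\!]_\rho\le(e^\epsilon-1)[\![U]\!]_\rho\le2\epsilon[\![U]\!]_\rho .$$
By (3), both $[\![h]\!]_\rho$ and $[\![R^{1/2}b_1]\!]_\rho$ are at most $\eta$. For $j\ge2$, Lemma 5 gives $[\![b_j]\!]_\rho\le\eta\epsilon^{j-1}/j!$ and $[\![\alpha_j]\!]_\rho\le\eta^2\epsilon^{j-2}/j!$. As $\alpha_1=0$, it follows that
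$$[\![\alpha]\!]_\rho\le\eta^2,\qquad[\![R^{1/2}b]\!]_\rho\le2\eta.$$

In terms of $\tilde v=(I-P)^{1/2}v$, equations (4) read
$$\lambda-1=\alpha+(R^{1/2}b,\tilde v),\qquad\tilde v=R^{1/2}b+R^{1/2}\big(\Pi V-(\lambda-1)\big)R^{1/2}\tilde v.$$
Suppose that the terms of $\tilde v$ of degree below $j$ contribute at most $4\eta$ to its seminorm. Then the terms of $\lambda-1$ up to degree $j$ contribute at most $9\eta^2$. Those of $\tilde v$ up to degree $j$ contribute at most $2\eta+g^{-1}(2\epsilon+9\eta^2)4\eta\le4\eta$. By induction,
$$[\![\lambda-1]\!]_\rho\le9\eta^2,\qquad[\![v]\!]_\rho\le4\eta/\sqrt g.$$
This proves the first two bounds. Expanding the logarithms gives $[\![\Lambda]\!]_\rho\le C(N'+1/g)\eta^2\le CN'\eta^2$, which proves the third.

Let $Y^{(i)}$ be defined like $Y$, with $i$ in place of $\ell$. Symmetry of $P_\theta$ gives $(X,Y^{(i)})=0$. Hence $Y^{(i)}=\Pi Y^{(i)}-(v,\Pi Y^{(i)})$ and $[\![Y^{(i)}]\!]_\rho\le2[\![\Pi Y^{(i)}]\!]_\rho$. On mean-zero functions, $(I+P)/2$ has norm at most $1-g/2$. Therefore
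$$[\![\Pi Y^{(i+1)}]\!]_\rho\le(1-g/2+2\epsilon)[\![\Pi Y^{(i)}]\!]_\rho\le(1-g/4)[\![\Pi Y^{(i)}]\!]_\rho .$$
Since $\Pi Y^{(0)}=-v/(1+(v,v))$ has seminorm at most 1, the fourth bound follows.

For convergence, take $\xi=\gamma\theta$ with $\gamma$ scalar, $z=|\theta|^2$, $k=2$ and $d=j$. Let $U$ be $\lambda-1$, $v$, $Y$, or one of the three logarithms in $\Lambda$. Then $\|\gamma^j\|_2|U_j(\theta)|\le C\rho^{-j}$. Since $\|\gamma^j\|_2\ge(j/e)^{j/2}$, we obtain $|U_j(\theta)|\le C(C\tau|\theta|)^j$. $\square$

### 2.4 A bound on the cubic term of the eigenvalue

Lemma 6 suffices for the terms of degree at least four. For the cubic term we need a bound proportional to $\sqrt T$ rather than $T$.

**Lemma 7.** *Under the assumptions of Lemma 6,*
$$\|N'\lambda_3(\xi)\|_{2q}\le C\tau\sqrt{qz}\,\big(\sqrt{zT\beta}+q\beta\big).$$

**Proof:** At $\theta=\Gamma\gamma$, write $h=\langle\gamma,\mathbf h\rangle$ and $u=\langle\gamma,\mathbf u\rangle$. Put $\bar\tau=\tau\sqrt z$. Then $|\mathbf h|\le g\bar\tau$ and $(I-P)\mathbf u=\mathbb E_\nu[\mathbf h\mid s]$. For a complex unit vector $\iota$, put $h_\iota=\langle\iota,\mathbf h\rangle$ and $u_\iota=\langle\iota,\mathbf u\rangle$. By (3) and (7),
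$$\mathbb E_\nu|h_\iota|^2+2\mathcal E(u_\iota)\le\frac{2\beta}{N'},\qquad\mathbb E_\nu|\mathbf h|^2+2\mathcal E(\mathbf u)\le\frac{2zT}{N'}.\tag8$$
Consequently, each $\mathbf x\in\{\mathbf h,\mathbf u,\mathbf u'\}$ satisfies
$$\mathbb E_\nu|\langle\iota,\mathbf x\rangle|^2\le\frac{4\beta}{gN'},\qquad\mathbb E_\nu|\mathbf x|^2\le\frac{4zT}{gN'}.\tag9$$

Let $\mathcal T$ be the symmetric tensor of $N'\lambda_3(\Gamma\gamma)$. By (5), it is a fixed linear combination of tensors $N'\mathbb E_\nu[\mathbf x_1\otimes\mathbf x_2\otimes\mathbf x_3]$. The triples are permutations of $(\mathbf h,\mathbf h,\mathbf h)$, $(\mathbf h,\mathbf h,\mathbf u)$ and $(\mathbf h,\mathbf u,\mathbf u')$. We claim that
$$\|\mathcal T_\iota\|\le C\bar\tau\beta,\qquad\|\mathcal T\|_{HS}\le C\bar\tau\sqrt{zT\beta},\qquad\|\mathcal T_\iota\|_{\rm tr}\le C\bar\tau\sqrt{zT\beta},\tag{10}$$
where $\|\cdot\|_{\rm tr}$ is the trace norm. The lemma then follows from (G4), because
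$$q\|\mathcal T_\iota\|_{HS}\le q\big(\|\mathcal T_\iota\|_{\rm tr}\|\mathcal T_\iota\|\big)^{1/2}\le\sqrt q\,\|\mathcal T_\iota\|_{\rm tr}+q^{3/2}\|\mathcal T_\iota\|.$$

Every triple contains $\mathbf h$. Bounding this factor by $g\bar\tau$ and using Cauchy–Schwarz with (9) gives the first estimate in (10). The second follows in the same way from
$$\|\mathbb E[\mathbf x\otimes\mathbf y]\|_{HS}^2\le\sup_{|\iota|=1}\mathbb E|\langle\iota,\mathbf x\rangle|^2\cdot\mathbb E|\mathbf y|^2,$$
where $\mathbf y$ is the tensor product of $\mathbf h$ and one other factor. The third follows from (9) for every term in which one of the two uncontracted factors is $\mathbf h$.

The only remaining term is $N'\mathbb E_\nu[h_\iota\,\mathbf u\otimes\mathbf u']$. By reversibility,
$$2\mathbb E_\nu[h_\iota\,\mathbf u\otimes\mathbf u']=\mathbb E_\nu\big[(u_\iota-u_\iota')(\mathbf u\otimes\mathbf u-\mathbf u'\otimes\mathbf u')\big]-\mathbb E_\nu\big[h_\iota(\mathbf u-\mathbf u')^{\otimes2}\big].$$
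Both matrices inside these expectations have trace norm at most $|\mathbf u-\mathbf u'|(|\mathbf u|+|\mathbf u'|)$. By (8), it therefore suffices to prove
$$D:=\mathbb E_\nu\big[|\mathbf u-\mathbf u'|^2(|\mathbf u|^2+|\mathbf u'|^2)\big]\le C\bar\tau^2zT/N'.$$

As in Moser's energy method, we test the equation for $\mathbf u$ against $|\mathbf u|^2\mathbf u$. For complex vectors $x,y$,
$$2\operatorname{Re}\big\langle\overline{x-y},|x|^2x-|y|^2y\big\rangle=(|x|^2+|y|^2)|x-y|^2+(|x|^2-|y|^2)^2.$$
Take $x=\mathbf u$, $y=\mathbf u'$ and average over $\nu$. With $m_2^2=\mathbb E_\mu|\mathbf u|^2$ and $m_4^2=\mathbb E_\mu|\mathbf u|^4$, this gives
$$\frac D2+g(m_4^2-m_2^4)\le\frac D2+\mathcal E(|\mathbf u|^2)\le2g\bar\tau\,\mathbb E_\mu|\mathbf u|^3\le2g\bar\tau m_2m_4.$$
Now $m_2\le\bar\tau$ and $m_2^2\le m_4$, so $m_2^4\le\bar\tau m_2m_4$. Hence $m_4\le3\bar\tau m_2$ and
$$D\le12\bar\tau^2gm_2^2\le12\bar\tau^2\mathcal E(\mathbf u).$$
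The required bound follows from (8). $\square$

### 2.5 The Edgeworth series on radial functions

Define the Edgeworth polynomials $Q_n$ by
$$\sum_{n\ge0}t^nQ_n=\exp\Big(\sum_{j\ge3}t^{j-2}\Lambda_j\Big).$$
The degrees occurring in $Q_n$ are at most $3n$ and have the parity of $n$. For a function $\psi$ on $[0,\infty)$, put
$$\Phi(x)=\psi(|x|^2/2),\qquad\mathcal L_n(\psi)=\mathbb E\,[Q_n(\partial)\Phi](G).$$
By symmetry, $\mathcal L_n(\psi)=0$ for odd $n$.

For a polynomial $U$ of degree at most $j$, we have
$$U(\partial)\Phi(x)=\sum_{i\le j}W_i(x)\psi^{(i)}(|x|^2/2),\qquad\text{where}\quad\sum_iW_i(x)\zeta^i=\mathbb E\,U(\zeta x+\sqrt\zeta\,\gamma).\tag{11}$$
Indeed, the coefficients $W_i$ do not depend on $\psi$. They can be identified by taking $\psi(t)=e^{\zeta t}$ and using
$$e^{\zeta|x+y|^2/2}=e^{\zeta|x|^2/2}\,\mathbb Ee^{\langle y,\zeta x+\sqrt\zeta\gamma\rangle}.$$

**Lemma 8.** *Let $n\ge1$, let $k\ge2$ be even, and let $z>0$. Put $q=3nk$ and $\beta=\min(1,za)$, and suppose that*
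$$\delta:=\tau\sqrt{qz}\Big(1+\sqrt{zT/n}+q\beta/n\Big)\le1.$$
*If $\psi\in C^{3n}$ and $|\psi^{(j)}|\le Bz^j\mathbf 1_{\mathcal I}$ for $0\le j\le3n$, where $\mathcal I$ is an interval, then*
$$|\mathcal L_n(\psi)|\le B(C\delta)^n\Pr\{|G|^2/2\in\mathcal I\}^{1-1/k}.$$

**Proof:** Work in an eigenbasis of $A$, with eigenvalues $a_i$. In the coordinates with $a_i<1/z$, compute derivatives by (11). In the other coordinates, remove the derivatives by Gaussian integration by parts. This replaces $\partial_i^j$ by the Hermite weight $\mathbb E_\gamma(G_i/a_i+\mathrm i\gamma_i/\sqrt{a_i})^j$, where $\gamma$ is independent of $G$. Doing this for each monomial of $Q_n$, we obtain
$$\mathcal L_n(\psi)=\sum_{j\le3n}\mathbb E\big[\widetilde W_j(G)\,\psi^{(j)}(|G|^2/2)\big],\qquad\sum_j\widetilde W_j(G)\zeta^j=\mathbb E_\gamma Q_n(\xi^\zeta),$$
where
$$\xi^\zeta_i=\begin{cases}\zeta G_i+\sqrt\zeta\,\gamma_i,&a_i<1/z,\\ G_i/a_i+\mathrm i\gamma_i/\sqrt{a_i},&a_i\ge1/z.\end{cases}$$
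Cauchy's formula and Jensen's inequality give
$$z^j\|\widetilde W_j(G)\|_k\le\max_{|\zeta|=z}\|Q_n(\xi^\zeta)\|_k.$$
By Hölder's inequality, it remains to bound this maximum by $(C\delta)^n$.

For $|\zeta|=z$, the coordinates of $\xi^\zeta$ are independent, and $\mathbb E|\xi_i^\zeta|^2\le2\min(z,1/a_i)$. Thus Lemmas 6 and 7 apply with $d=3n$ and with $2z,2\beta$ in place of $z,\beta$. For $4\le j\le3n$, Lemma 6 gives
$$[\![\Lambda_j]\!]\le C(zT+q\beta)(C\tau\sqrt{qz})^{j-2}\le n(C\delta)^{j-2},$$
because $\tau^2qz(zT+q\beta)\le n\delta^2$. Also, $\Lambda_3=N'\lambda_3-2(v_1,v_2)$. Lemmas 5, 6 and 7 therefore give $[\![\Lambda_3]\!]\le Cn\delta+C\delta^3\le Cn\delta$.

Finally,
$$Q_n=\sum_{i=1}^n\frac1{i!}\sum_{\substack{n_1+\dots+n_i=n\\ n_1,\dots,n_i\ge1}}\Lambda_{n_1+2}\cdots\Lambda_{n_i+2}.$$
There are at most $2^n$ compositions of $n$. By Lemma 5,
$$\|Q_n(\xi^\zeta)\|_k\le(2C\delta)^n\sum_i\frac{n^i}{i!}\le(2eC\delta)^n.\qquad\square$$

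We will need an elementary inequality. For $y>0$ and $\zeta\in\mathbb C$, the square root with nonnegative real part satisfies
$$\big|\sqrt{y^2+2\zeta}-y\big|\le\min\big(2|\zeta|/y,\sqrt{2|\zeta|}\big).\tag{12}$$

**Lemma 9.** *Let $\varphi$ be an even entire function with $|\varphi(\zeta)|\le2e^{\omega|\operatorname{Im}\zeta|}$, and let $\psi(t)=\varphi(\sqrt{2t+\bar r^2})$. If $T\le16e\,\bar r^2$ and $\tau\omega$ is below a sufficiently small absolute constant, then*
$$\Big|\mathbb E\psi(|Z|^2/2)-\sum_{n=0}^p\mathcal L_n(\psi)\Big|\le Ce^{-p}.$$

**Proof:** The function $\Phi$ is entire on the complexification of $H$. For any complex vector $x$, we have $|\operatorname{Im}\sqrt{\langle x,x\rangle+\bar r^2}|\le|\operatorname{Im}x|$. Hence $|\Phi(x)|\le2e^{\omega|\operatorname{Im}x|}$.

By the Paley–Wiener–Schwartz theorem (Hörmander (1983), Theorem 7.3.1), $\Phi(x)$ is obtained by applying to $\theta\mapsto e^{\langle\theta,x\rangle}$ a distribution supported in $\{\theta\in\mathrm iH:|\theta|\le\omega\}$. Apply this distribution to (6). The series converge uniformly in a complex neighborhood of its support, so we may proceed term by term:
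$$\mathbb E\Phi(Z)=\sum_{n\ge0}\mathcal L_n(\psi)+\sum_{j\ge1}\mathbb E\big[(Y_j(\partial;s_N)\Phi)(Z_0)\big].\tag{13}$$
Here we used $Y_0=0$.

Let $t\ge0$, $y=\sqrt{2t+\bar r^2}$ and $z\ge\min(\omega/y,\omega^2/n)$. By (12), $|\psi|\le2e^{6n}$ on the circle of radius $3n/z$ around $t$. Hence
$$|\psi^{(i)}(t)|\le2e^{6n}z^i,\qquad0\le i\le3n.\tag{14}$$
The choice $z=\min(\omega/\bar r,\omega^2/n)$ works for all $t$. With this $z$ and $k=2$, Lemma 8 has $\delta\le C\tau\omega$. Thus
$$\sum_{n>p}|\mathcal L_n(\psi)|\le\sum_{n>p}(C\tau\omega)^n\le e^{-p}.$$

To bound the last sum in (13), we show that every scalar homogeneous polynomial $U$ of degree $j\ge1$ satisfies
$$\sup_{x\in H}|U(\partial)\Phi(x)|\le(C\omega/\sqrt j)^j\,\|U(\gamma)\|_2.\tag{15}$$
Expand $\mathbb EU(tx+\gamma)=\mathbb E[U(\gamma)e^{t\langle x,\gamma\rangle-t^2|x|^2/2}]$ in Hermite polynomials. By Cauchy–Schwarz, the coefficient of $t^i$ has modulus at most $|x|^i\|U(\gamma)\|_2/\sqrt{i!}$. Take $z=\min(\omega/\sqrt{|x|^2+\bar r^2},\omega^2/j)$. By homogeneity, for $|\zeta|=z$,
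$$|\mathbb EU(\zeta x+\sqrt\zeta\gamma)|\le\|U(\gamma)\|_2\sum_{i\le j}\frac{z^{(j-i)/2}(z|x|)^i}{\sqrt{i!}}\le(j+1)e^{j/2}\Big(\frac\omega{\sqrt j}\Big)^j\|U(\gamma)\|_2.$$
Now (15) follows from (11), Cauchy's formula, and (14) with $n=j$.

Lemma 6 with $\Gamma=I$, $k=2$ and $d=j$ gives
$$\Big(\sum_s\mu_s\|Y_j(\gamma;s)\|_2^2\Big)^{1/2}\le2e^{-p}(C\tau\sqrt j)^j.$$
Since $s_N$ has law $\mu$, the last sum in (13) is bounded in modulus by $2e^{-p}\sum_{j\ge1}(C\tau\omega)^j\le Ce^{-p}$. $\square$

### 2.6 Choice of the cutoff function

The term of order $n$ uses $3n$ derivatives, and terms of higher order tolerate larger derivatives. We take advantage of this by convolving uniform densities of decreasing lengths, a classical construction (Hörmander (1983), Section 1.3).

For $r,\Delta>0$, put
$$n_*=\frac{\Delta p^{3/2}}{\sqrt a},\qquad w=w(\Delta)=p\Delta+\frac ar\min(n_*,n_*^{3/2}),\qquad\bar r=r+w.$$
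For $1\le n\le p$, put
$$l_n=\Delta\sqrt{\frac pn}+\frac a{\bar r}\min\Big\{\Big(\frac{n_*}n\Big)^2,\Big(\frac{n_*}n\Big)^{2/3}\Big\},\qquad z_n=\frac1{\bar r\,l_n}.$$
The sum over $n$ of the minima in $l_n$ is at most $4n_*$, by comparison with an integral. It is also at most $3n_*^{3/2}$, since $\min(x^2,x^{2/3})\le x^{3/2}$. Hence
$$l_1\ge\dots\ge l_p\ge\Delta,\qquad\sum_{n\le p}l_n\le4w.\tag{16}$$

**Lemma 10.** *There is a $C^{3p}$ function $\chi:[0,\infty)\to[0,1]$ that equals $0$ for $\sqrt{2t}\le r+w$, equals $1$ for $\sqrt{2t}\ge r+31w$, and satisfies*
$$|\chi^{(j)}|\le C^nz_n^j\qquad(1\le n\le p,\ 0\le j\le3n).$$
*Moreover, let $\omega=C_1/\Delta$, where $C_1\ge2$ is a suitable absolute constant. There is an even entire $\varphi$ with $|\varphi(\zeta)|\le2e^{\omega|\operatorname{Im}\zeta|}$ such that $\psi(t)=\varphi(\sqrt{2t+\bar r^2})$ satisfies*
$$|(\psi-\chi)^{(j)}|\le e^{-p}(C\omega/\bar r)^j\qquad(0\le j\le3p).$$

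**Proof:** We first record a chain rule estimate. If $|\phi^{(i)}|\le B\varkappa^i$ for $0\le i\le j$, then
$$\Big|\frac{d^j}{dt^j}\phi\big(\sqrt{2t+\bar r^2}\big)\Big|\le Be^{2j}\Big(\frac\varkappa{\bar r}+\frac{2j}{\bar r^2}\Big)^j\qquad(t\ge0).\tag{17}$$
To see this, replace $\phi$ by its Taylor polynomial of degree $j$ at $\sqrt{2t+\bar r^2}$. By (12), the composition is bounded by $Be^{2j}$ on the disc of radius $\min(j\bar r/\varkappa,\bar r^2/2)$ around $t$. Cauchy's estimate gives (17).

Let $\Xi$ be a sum of $5p$ independent random variables, five of which are uniform on $[0,l_n]$ for each $n$. By (16), $0\le\Xi\le20w$. Define
$$\varphi_0(y)=\Pr\{\sqrt2\,\bar r+\Xi\le|y|\},\qquad\chi(t)=\varphi_0\big(\sqrt{2t+\bar r^2}\big).$$
The statements about the values of $\chi$ follow from $(\bar r+30w)^2+\bar r^2\ge(\sqrt2\,\bar r+20w)^2$. Placing one derivative on each of $j$ uniform densities gives $|\varphi_0^{(j)}|\le(2/l_n)^j$ for $j\le4n$. Since $nl_n\le4\bar r$ by (16), the bound on $\chi^{(j)}$ follows from (17).

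Fix an even probability density with finite first absolute moment and Fourier transform supported in $[-1,1]$. Let $\mathcal K$ be convolution with this density rescaled to width $1/\omega$. Then $\|(I-\mathcal K)\phi\|_\infty\le(C/\omega)\|\phi'\|_\infty$. Put $\varphi=\varphi_0-(I-\mathcal K)^p\varphi_0$. For $j\le3p$ and large $C_1$,
$$|(\varphi-\varphi_0)^{(j)}|\le(C/\omega)^p(2/\Delta)^{p+j}\le e^{-p}\omega^j.$$
The function $\varphi$ is even, is bounded by 2, and has Fourier transform supported in $[-\omega,\omega]$. It is therefore entire with the stated growth. Finally, apply (17), noting that $p/\bar r\le1/\Delta\le\omega$. $\square$

### 2.7 Comparison with the Gaussian tail and proof of the theorem

**Lemma 11.** *If $\Pr\{|G|\le r\}\ge1/4$, then*
$$\Pr\{|Z|>r+Cw(\tau)\}\le\Pr\{|G|>r\}+Ce^{-p}.$$

**Proof:** Let $K$ be a large absolute constant, to be fixed at the end. Until then, the constants $C$ do not depend on $K$. For $i\ge0$, apply Lemma 10 with $\Delta=2^iK\tau$, and denote the resulting width and cutoff by $w_i$ and $\chi_i$. Note that $w_i\le2^{3i/2}w_0$. Let $\psi$ and $\omega=C_1/(K\tau)$ correspond to $i=0$, and set
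$$\pi_0=\Pr\{r<|G|\le r+w_0\}.$$

By (G3), $T\le16e\,r^2$, so Lemma 9 applies to $\psi$. For $1\le n\le p$, apply Lemma 8 to $\psi-\chi_0$, with $k=2$ and $z=\omega/(r+w_0)\le\omega^2/n$. It gives $|\mathcal L_n(\psi-\chi_0)|\le e^{-p}(C/K)^n$. Also, $|\psi-\chi_0|\le e^{-p}$, $\mathcal L_0(\chi_0)\le\Pr\{|G|>r\}-\pi_0$, and $\mathcal L_1(\chi_0)=0$. Therefore
$$\Pr\{|Z|\ge r+31w_0\}\le\Pr\{|G|>r\}-\pi_0+\sum_{n=2}^p|\mathcal L_n(\chi_0)|+Ce^{-p}.\tag{18}$$

Fix $2\le n\le p$. The number $z_n$ decreases as $\Delta$ increases. So the derivatives of $\chi_i$ up to order $3n$ are bounded uniformly in $i$, while their supports move to infinity. By dominated convergence,
$$\mathcal L_n(\chi_0)=\sum_{i\ge0}\mathcal L_n(\chi_i-\chi_{i+1}).$$

We apply Lemma 8 to the $i$th difference, with $B=2C^n$, $k=2\lceil p/n\rceil$, and $z=z_n$ computed at $\Delta=2^iK\tau$. Then $q\le12p$. The three terms in $\delta$ are bounded using
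$$\tau\sqrt{pz}\le\frac\tau\Delta,\qquad\tau z\sqrt{\frac{pT}n}\le\frac{C\tau}\Delta,\qquad\frac{\tau p^{3/2}\sqrt z\,\beta}n=\frac\tau\Delta\,\frac{n_*}n\min\{(za)^{1/2},(za)^{3/2}\}\le\frac\tau\Delta.$$
The first two inequalities follow from $1/z\ge\bar r\Delta\sqrt{p/n}$, $\bar r\ge p\Delta$ and $T\le C\bar r^2$. The third follows from $za\le\max\{(n/n_*)^2,(n/n_*)^{2/3}\}$. Thus $\delta\le C2^{-i}/K$.

The difference $\chi_i-\chi_{i+1}$ is supported where $r<\sqrt{2t}\le r+31w_{i+1}$. By (G3), this shell has Gaussian probability $\pi\le C2^{3i/2}\pi_0$. Since $1/k\le n/(2p)$,
$$\pi^{1-1/k}\le(\pi+e^{-p})^{1-1/k}\le e^{n/2}(\pi+e^{-p}).$$
Summing over $n$ and $i$, we obtain for large $K$
$$\sum_{n=2}^p|\mathcal L_n(\chi_0)|\le\sum_{n\ge2}\sum_{i\ge0}\Big(\frac C{2^iK}\Big)^n\big(2^{3i/2}\pi_0+e^{-p}\big)\le\frac C{K^2}\big(\pi_0+e^{-p}\big).$$
Fix $K$ so that the last coefficient is at most one. The term $-\pi_0$ in (18) then absorbs the contribution of $\pi_0$. Since $w_0\le K^{3/2}w(\tau)$, the lemma follows. $\square$

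**Proof of Theorem 1:** Put $a_N=N\|\Sigma\|$ and
$$\Omega(p,r)=\tau p\Big[1+\min\Big(\frac{p\,a_N}{r^2},\frac{\tau p^{5/2}}r\Big)^{1/2}\Big].$$
We first show that, for every integer $p\ge1$ and every $r$ with $\Pr\{|G_N|>r\}\le1/2$,
$$\Pr\{|S_N|>r+C\Omega(p,r)\}\le\Pr\{|G_N|>r\}+Ce^{-p}.\tag{19}$$

If $N<\ell$, then $|S_N|\le6p\tau$ and (19) is trivial. Otherwise (7) gives $a\le2a_N$, and (G3) gives $a_N\le Cr^2$. By (7) we may also write $G=G_N+G'$, where $G'$ is an independent Gaussian vector with
$$\mathbb E|G'|^2\le\tfrac\ell2\operatorname{tr}\Sigma\le6p\tau^2.$$
By (G2), $\Pr\{|G'|>Cp\tau\}\le e^{-p-1}$. Hence $r'=r+Cp\tau$ satisfies
$$\Pr\{|G|\le r'\}\ge\tfrac14,\qquad\Pr\{|G|>r'\}\le\Pr\{|G_N|>r\}+e^{-p}.$$
At the radius $r'$, the width $w(\tau)$ is at most $C\Omega(p,r)$. Lemma 11 and (2) now give (19).

Next we show that, for all integers $x$ above an absolute constant,
$$\Pr\{|S_N|>r+C\tau x\}\le\Pr\{|G_N|>r\}+Ce^{-x}.\tag{20}$$
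Put $x_0=r^2/a_N\ge c$. If $x\le8x_0$ or $r\ge\tau x^{5/2}$, then $\Omega(x,r)\le C\tau x$, and (20) is (19) with $p=x$.

In the remaining case take $p=\lceil x^{2/3}x_0^{1/3}\rceil$. Then $4x_0\le p\le x$, $p\ge cx^{2/3}$, and $\Omega(p,r+\tau x)\le C\tau x$. Applying (19) at the radius $r+\tau x$ gives
$$\Pr\{|S_N|>r+C\tau x\}\le\Pr\{|G_N|>r+\tau x\}+Ce^{-p}.\tag{21}$$
Projection on a top eigenvector of $\Sigma$ shows that $\Pr\{|G_N|>r\}\ge ce^{-x_0}$. Also, $\tau x/\sqrt{a_N}\ge c\tau x/r\ge cx^{-3/2}$. By (G2),
$$\Pr\{r<|G_N|\le r+\tau x\}\ge ce^{-x_0}x^{-3/2}\ge ce^{-p/4}p^{-9/4}.$$
For large $x$ this exceeds the term $Ce^{-p}$ in (21), which proves (20).

Taking $x=\lfloor y/(C\tau)\rfloor$ proves the theorem for a stationary chain. Bounded values of $y/\tau$ are covered by enlarging $C_0$.

Finally, let the initial distribution be arbitrary. Put $\ell'=\lfloor y/(4L)\rfloor$, and let $J'$ be binomial with parameters $(\ell',1/2)$ and independent of the chain. The law of $s_{J'}$ is $\mu^{(0)}((I+P)/2)^{\ell'}$. Its total variation distance from $\mu$ is at most
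$$M(1-g/2)^{\ell'}\le eM\,e^{-gy/(8L)}.$$
The sum $\sum_{t=1}^Nf(s_{J'+t})$ differs from $S_N$ by at most $2\ell'L\le y/2$. The stationary inequality, with $y/2$ in place of $y$, completes the proof. $\square$
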